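# A Polyhedral Frobenius Theorem for Mixed-Integer Sets and Images of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P=\{x\in\mathbb R^n: Ax\le b\}$ with $A$ integral and $b$ real, and let $X$ consist of the points of $P$ whose first $k$ coordinates are integers. Let $W\in\mathbb Z^{d\times n}$, and let $\Delta\ge 1$ bound the absolute subdeterminants of $A$ stacked on $W$. We prove that at depth $O(k^2\log^3(2k)\,\Delta^2)$ inside $WP$, the set $WX$ is a union of cosets of lattices of determinant at most $\Delta$. At depth $100k^4\Delta^5$, one lattice suffices. These bounds do not depend on $d$, on the number of continuous variables, or on the number of constraints. The determinant bound and the exponent in $\Delta^2$ are optimal, and the depth must grow at least linearly in $k$.

For fixed $d$, integral $b$ and bounded $P$, we deduce that $f(Wx)$ can be minimized over $X$ with $\mathrm{poly}(k,\Delta)$ calls to a fiber oracle and a fixed-dimensional minimization oracle. For variable $d$ and rational $b$, a total of $\Delta$ fiber calls suffices to answer all fiber queries at integer points of depth $6d^2n^2\Delta^4$.

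## 1. The Problem

We want to solve
$$\min\{f(Wx)\;:\;Ax\le b,\ x\in\mathbb Z^k\times\mathbb R^{n-k}\}.\tag{1}$$

The input consists of the following.

- Matrices $A\in\mathbb Z^{m\times n}$ and $W\in\mathbb Z^{d\times n}$ and a vector $b$, where $k,d\ge1$.
- A *minimization oracle* for $f:\mathbb R^d\to\mathbb R$. It receives rational polytopes $G,C\subset\mathbb R^d$ and a rational affine lattice $\Lambda$. It returns a rational minimizer and the value of $\min\{f(u+v):u\in G\cap\Lambda,\ v\in C\}$, or reports infeasibility.
- A *fiber oracle*. For $y\in\mathbb Q^d$, it either finds a rational feasible $x$ with $Wx=y$ or reports that there is none.

Let $\pi$ be the projection onto the first $k$ coordinates, and put
$$P=\{x:Ax\le b\},\qquad X=\{x\in P:\pi x\in\mathbb Z^k\},\qquad Q=WP,\qquad \mathcal R=WX.$$
With $B$ the unit ball of the $\ell_1$-norm, the points of *depth* $\gamma$ form the set
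$$Q_\gamma=\{y: y+\gamma B\subset Q\}.$$
Every $\ell_p$ unit ball contains $B$, so our results also hold when depth is measured in those norms.

Adjiashvili, Oertel and Weismantel [1] treated $k=n$ and fixed $d$. They proved that $\mathcal R$ agrees on $Q_\gamma$ with a union of affine lattices of determinant at most $\delta$. Their $\gamma$ and $\delta$ are polynomial in $n$, in $\omega=\|W\|_{\max}$ and in the largest subdeterminant $\Delta(A)$. From this they derived an oracle-polynomial algorithm. Their talk ends with three questions:

1. how far $\gamma$ and $\delta$ can be lowered;
2. whether the fiber oracle can be realised for bounded $\Delta(A)$;
3. what happens for mixed-integer sets.

We answer the third question. For the first, we remove the assumption that $d$ is fixed and determine the optimal dependence on the subdeterminants of the stacked matrix. The second has a known negative answer unless P = NP (Section 7), but we show that very few calls are needed deep inside $Q$.

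## 2. Main Results (the optimization point of view)

- Let $M$ be the matrix formed by the rows of $A$, of $W$ and of the $n\times n$ identity.
- Let $\Delta$ be the largest absolute subdeterminant of $M$. The algorithms receive $\Delta$, or any integer upper bound in its place.
- For $\omega,\Delta(A)\ge1$, Laplace expansion gives $\Delta\le(n\omega)^d\Delta(A)$. Thus $\Delta$ is polynomially bounded in the setting of [1].

**Theorem 1.** *Fix $d$. Let $b$ be integral and $P$ bounded. Problem (1) can be solved with a number of oracle calls that is polynomial in $k$ and $\Delta$. The remaining work is polynomial in $\Delta$ and in the encoding length of the input and the oracle answers.*

The second theorem allows $d$ to vary and all data to be given in binary.

**Theorem 2.** *Let $b$ be rational and $\gamma=6d^2n^2\Delta^4$. In polynomial time, and without any oracle, one can compute a full-rank lattice $\Lambda\subset\mathbb Z^d$ with $\det\Lambda\le\Delta$ that has the following property. Given a rational $x\in X$ and $y\in(Wx+\Lambda)\cap Q_\gamma$, one can find $x'\in X$ with $Wx'=y$ in polynomial time.*

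*Consequently, any sequence of fiber queries in $\mathbb Z^d\cap Q_\gamma$ can be answered with at most $\Delta$ oracle calls in total.*

## 3. The Approach

Both theorems rest on the structure of $\mathcal R$. Apart from [1], the closest earlier results are these.

- For $P=\mathbb R^n_+$ and $k=n$, describing the deep part of $\mathcal R$ is the diagonal Frobenius problem (Aliev, Henk [2]; Bach, Eisenbrand, Rothvoss, Weismantel [4]). Bounds designed for the orthant can be smaller than ours.
- For fixed $n$, the set $\mathcal R$ can be analysed by applying the flatness theorem to the fibers (Kannan [9]; Barvinok, Woods [5]). We borrow this idea.
- Integer cones and value functions are convex on suitable residue classes (Cslovjecsek et al. [7]; Ligthart [10]). These results need no depth assumption, but their bounds on the modulus are not polynomial.
- Mixed-integer proximity is controlled by $k$ and $\Delta$ alone (Paat, Weismantel, Weltge [11], refining Cook, Gerards, Schrijver, Tardos [6]).

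The new ingredient is a rigidity lemma. Suppose one deep fiber is narrow in some integer direction. Then the constraints responsible have small slack on all of $P$. We can freeze them at the values they take at any chosen point of $P$ and still reach every deep point of $Q$.

Only rows of $A$ are frozen, so the subdeterminants do not grow. After at most $k$ rounds all deep fibers are wide, and the flatness theorem supplies integer points.

## 4. The Main Tool: Rigidity of Deep Fibers

**Definition (circuit).** A *circuit* is a primitive integer vector $g$ that spans the kernel of $n-1$ linearly independent rows of $M$. Let $\kappa$ be the maximum of $\|Mg\|_\infty$ over all circuits.

This is a circuit imbalance measure in the sense of [8]. Cramer's rule gives $1\le\kappa\le\Delta$.

An *$A$-polyhedron* is a set defined by finitely many inequalities $\pm ax\le\beta$, where $a$ is a row of $A$ and $\beta\in\mathbb R$. A *flat* is a subspace $\ker A_J$, where $J$ is a set of rows of $A$. The *fiber* of $S$ over $y$ is $\{p\in S:Wp=y\}$. The *width* of a linear form on a set is its supremum minus its infimum.

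We use four known facts.

**(F1) Conformal decomposition** (see [6]). Every $v\in\mathbb R^n$ is a sum $\sum\lambda_ig_i$ of at most $n$ circuits, with $\lambda_i>0$, such that each entry of $Mg_i$ is zero or has the sign of the corresponding entry of $Mv$. For rational $v$ it can be found in polynomial time. It has the following consequences.

- If $p$ and $p+v$ lie in an $A$-polyhedron, then so does $p+\sum\mu_ig_i$ whenever $0\le\mu_i\le\lambda_i$.
- If $v$ lies in a flat, then so does every $g_i$.
- If $Wv$ is a positive multiple of $e\in\{\pm e_1,\dots,\pm e_d\}$, then $Wg_i=m_ie$ with $m_i\in\{0,\dots,\kappa\}$.

**(F2) Projection.** The polyhedron $P'=\{(\pi p,Wp):p\in P\}$ is defined by finitely many inequalities $\eta z+\nu y\le ub$, where $\eta,\nu,u$ are integer vectors with entries of absolute value at most $\Delta$. The same holds for $Q$, with $\eta=0$.

Indeed, by Farkas' lemma the inequalities correspond to the relations $uA=\eta\pi+\nu W$ with $u\ge0$. The relations of minimal support suffice, and Cramer's rule bounds their entries.

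**(F3) Flatness** (Khinchine; the bound is due to Reis and Rothvoss [12]). There is a number $\operatorname{flt}(k)=O(k\log^3(2k))$, which we take to be at least $1$, with the following property. Every convex body in $\mathbb R^r$, $1\le r\le k$, that misses $\mathbb Z^r$ has width at most $\operatorname{flt}(k)$ in some nonzero integer direction.

**(F4) Proximity** [11, Theorem 2 and Section 4]. Consider a polyhedron defined by rows of $\pm M$ and real right-hand sides. If it contains a point $x$ with $\pi x\in\mathbb Z^k$, then each of its points is within $\ell_\infty$-distance $k\Delta$ of such a point.

**Lemma 3.** *Let $\varphi$ be a convex function on a convex set $S\subset\mathbb R^n$, and let $p$ minimize $\varphi$ on its own fiber. Suppose that for each $e=\pm e_j$ there is $p_e\in S$ such that $\varphi(p_e)\le\varphi(p)$ and $W(p_e-p)$ is a positive multiple of $e$. Then $p$ minimizes $\varphi$ on $S$.*

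*Proof.* Suppose $q\in S$ has $\varphi(q)<\varphi(p)$. The vectors $W(p_e-p)$ positively span $\mathbb R^d$. So some convex combination of $q$ and the $p_e$, with positive weight on $q$, lies in the fiber of $p$. Its value is less than $\varphi(p)$, a contradiction. ∎

**Lemma 4 (rigidity).** *Let $S$ be an $A$-polyhedron, $L\ge1$ and $\rho=3\kappa^2L$. Suppose $c\in\mathbb Z^n$ has width at most $L$ on the fiber of $S$ over some point of $(WS)_\rho$. Then there is a set $J$ of rows of $A$ such that:*

*(a) $c$ lies in the span of the rows of $A_J$ and $W$;*

*(b) for all $x\in S$ and all $y\in(WS)_\rho$, some $p\in S$ satisfies $Wp=y$ and $A_Jp=A_Jx$.*

*Proof.* Let $F$ be the given fiber, lying over $y_0$. Since $WS$ has interior points, the rows of $W$ are linearly independent.

*Step 1: the slack is small on $F$.* Let $p_0$ maximize $c$ on $F$. By LP duality and Carathéodory's theorem,
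$$c=\sum_{a\in J}u_aa+\theta W,\qquad u_a>0.$$
Here the inequalities $ax\le\beta_a$, $a\in J$, belong to the description of $S$ and are tight at $p_0$. The rows in $J$ together with the rows of $W$ are linearly independent. Up to sign, the members of $J$ are rows of $A$, so (a) holds.

Complete these independent rows to a basis with unit rows. For $a\in J$, let $g$ be a circuit annihilated by all basis rows except $a$. Then $u_a(ag)=cg$ is a nonzero integer, so $u_a\ge1/\kappa$.

Define the total slack
$$t(q)=\sum_{a\in J}(\beta_a-aq),$$
which is nonnegative on $S$. For $q\in F$ we have $\sum_a u_a(\beta_a-aq)=c(p_0-q)\le L$. Hence $t\le\kappa L$ on $F$.

*Step 2: the slack is small on $S$.* Let $p$ maximize $t$ on $F$, and fix $e=\pm e_j$. Choose $p'\in S$ over $y_0+\rho e$, and write $p'-p=\sum\lambda_ig_i$ as in (F1), with $Wg_i=m_ie$. Then
$$\sum_{m_i>0}\lambda_i\ge\rho/\kappa>\kappa L.$$
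Adding a circuit changes $t$ by an integer. If every $g_i$ with $m_i>0$ decreased $t$, then $t$ would be negative at the point $p+\sum_{m_i>0}\lambda_ig_i\in S$. So some $g_i$ with $m_i>0$ does not decrease $t$.

Put $p_e=p+\lambda_ig_i$. Lemma 3, applied to $-t$, gives $t\le\kappa L$ on all of $S$.

*Step 3: freezing $J$.* Fix $x\in S$ and $y\in(WS)_\rho$. Let $p$ minimize $\varphi(q)=\|A_J(q-x)\|_1$ on the fiber over $y$. For $e=\pm e_j$, choose $p'\in S$ over $y+\rho e$ and decompose $p'-p$ as before. By conformality and Step 2,
$$\sum_{A_Jg_i\ne0}\lambda_i\le\|A_J(p'-p)\|_1\le t(p)+t(p')\le2\kappa L.$$
These circuits contribute at most $2\kappa^2L<\rho$ to the sum $\sum\lambda_im_i=\rho$. Hence some $g_i$ has $m_i>0$ and $A_Jg_i=0$.

Lemma 3 applies with $p_e=p+\lambda_ig_i$ and gives $\varphi(p)\le\varphi(x)=0$. ∎

**Proposition 5.** *Let $L\ge1$, $\rho=3\kappa^2L$ and $x\in P$, and suppose $Q_{(k+1)\rho}\neq\emptyset$. There is a flat $U$ such that $S=P\cap(x+U)$ and $D=\pi(U\cap\ker W)$ satisfy:*

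*(i) $Q_{k\rho}\subset WS$, and in particular $WU=\mathbb R^d$;*

*(ii) if $y\in Q_{(k+1)\rho}$ and $c\in\mathbb Z^k$ does not vanish on $D$, then $c\pi$ has width greater than $L$ on the fiber of $S$ over $y$.*

*Proof.* We construct flats $U_0=\mathbb R^n\supset U_1\supset\cdots$ whose associated sets $S_i$ and $D_i$ satisfy
$$Q_{i\rho}\subset WS_i,\qquad\dim D_i\le k-i.$$
The first condition implies $Q_{(i+1)\rho}\subset(WS_i)_\rho$.

If (ii) holds for $U_i$, we stop. Otherwise $D_i\ne\{0\}$, so $i<k$, and Lemma 4 applies to $S_i$ and the violating form $c\pi$. Put $U_{i+1}=U_i\cap\ker A_J$. By (b), $Q_{(i+1)\rho}\subset WS_{i+1}$. By (a), $c$ vanishes on $D_{i+1}$, so $\dim D_{i+1}<\dim D_i$.

The construction stops at some $i\le k$. Finally, $Q_{k\rho}$ has interior points and lies in $Wx+WU$, so $WU=\mathbb R^d$. ∎

## 5. δ-Regular Sets

We adapt the definition of [1] by allowing real translates.

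**Definition (δ-regular set).** A set $\mathcal S\subset\mathbb R^d$ is *δ-regular on* $G\subset\mathbb R^d$ if
$$\mathcal S\cap G=\bigcup_i(y_i+\Lambda_i)\cap G$$
for a possibly infinite family of points $y_i\in\mathbb R^d$ and full-rank lattices $\Lambda_i\subset\mathbb Z^d$ with $\det\Lambda_i\le\delta$.

All our lattices come from flats.

**Lemma 6.** *Let $U$ be a flat with $WU=\mathbb R^d$. Then $\Lambda_U=W(U\cap\mathbb Z^n)$ has full rank and $\det\Lambda_U\le\Delta$. Moreover, $U$ contains circuits $g_1,\dots,g_d$ with $Wg_j=m_je_j$ and $1\le m_j\le\kappa$.*

*Proof.* Choose independent rows of $A$ that define $U$. Since $WU=\mathbb R^d$, they remain independent when the rows of $W$ are added. Complete them with unit rows to a nonsingular $n\times n$ submatrix $N$ of $M$.

Map $t\in\mathbb Z^d$ to the class in $\mathbb Z^n/N\mathbb Z^n$ of the vector that equals $t$ on the rows of $W$ and is zero elsewhere. The kernel of this map lies in $\Lambda_U$ and has index at most $|\det N|\le\Delta$.

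For the last claim, apply (F1) to a vector $v\in U$ with $Wv=e_j$. ∎

The following examples limit what can be proved. They use a simple observation: if $\mathcal R$ is δ-regular on $G$, then two points of $G$ that differ by a vector in $\delta!\,\mathbb Z^d$ are both in $\mathcal R$ or both outside it.

**Example 1.** Let $P=\mathbb R$, $k=1$ and $W=(\Delta)$. Then $\mathcal R=\Delta\mathbb Z$, so $\delta\ge\Delta$ at every depth.

**Example 2.** Let $P=\mathbb R^2_+$, $k=2$ and $W=(\Delta-1,\ \Delta)$ with $\Delta\ge3$. By Sylvester's formula, the largest integer outside $\mathcal R$ is $\Delta^2-3\Delta+1$. So $\gamma>\Delta^2-3\Delta+1$ is necessary for every $\delta$.

**Example 3.** Let $k\ge4$ be even and let $q$ be a positive integer. Take integer variables $z_1,\dots,z_k$ and continuous variables $s_0,\dots,s_k\ge0$, with
$$2s_0=1,\qquad s_{i-1}+s_i=z_i\quad(1\le i\le k),\qquad Wx=q\sum_{i\text{ odd}}z_i.$$
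Consider the $k$ linking equations together with the row $W/q$, and negate the equations of even index. Each column then has at most one $+1$ and at most one $-1$, so this matrix is totally unimodular. It follows that $\Delta=2q$.

We have $Q=[q/2,\infty)$. In $X$, every $s_i$ lies in $\frac12+\mathbb Z$, so $\mathcal R=q\{k/2,\ k/2+1,\dots\}$. The missing point $q(k/2-1)$ shows that $\gamma>\Delta(k-3)/4$ is necessary for every $\delta$, even for integral $b$.

## 6. Main Result (the geometric point of view)

**Theorem 7.** *Let $A$ and $W$ be integral, let $b$ be real, and let $d$, $m$, $n$ be arbitrary.*

*(a) Let $\gamma=3(k+1)\operatorname{flt}(k)\,\kappa^2$, which is $O(k^2\log^3(2k)\,\Delta^2)$. For every $y\in\mathcal R$ there is a full-rank lattice $\Lambda\subset\mathbb Z^d$ with $\det\Lambda\le\Delta$ and*
$$(y+\Lambda)\cap Q_\gamma\subset\mathcal R.$$
*In particular, $\mathcal R$ is $\Delta$-regular on $Q_\gamma$.*

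*(b) Let $\gamma=100k^4\Delta^5$. There is a single full-rank lattice $\Lambda\subset\mathbb Z^d$ with $\det\Lambda\le\Delta$ such that, for $y\in Q_\gamma$, membership in $\mathcal R$ depends only on the coset $y+\Lambda$.*

If $Q_\gamma$ is empty there is nothing to prove, so we assume that it is not.

*Proof of (a).* Let $y=Wx$ with $x\in X$. Apply Proposition 5 to $x$ with $L=\operatorname{flt}(k)$, and put $\Lambda=\Lambda_U$. By Lemma 6, $\det\Lambda\le\Delta$.

Let $y'=W(x+v)\in Q_\gamma$ with $v\in U\cap\mathbb Z^n$. Let $K$ be the image under $\pi$ of the fiber of $S$ over $y'$. By (i), $K$ is a nonempty polyhedron in the affine space $\pi(x+v)+D$. This space passes through the integer point $\pi(x+v)$. It suffices to find an integer point in $K$.

If $D=\{0\}$, we are done. Otherwise consider the lattice $D\cap\mathbb Z^k$. Every linear form on $D$ that is integral on this lattice is the restriction of some $c\in\mathbb Z^k$. By (ii), every nonzero form of this kind has width greater than $L$ on $K$. The affine hull of $K$ is parallel to a rational subspace, so $\dim K=\dim D$.

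Choose a polytope in $K$ of this dimension. Only finitely many of the forms have width at most $L$ on it. By adding finitely many points of $K$, we obtain a polytope in $K$ on which all the nonzero forms have width greater than $L$. By (F3), it contains an integer point. ∎

*Proof of (b).* Put $\sigma=8k^2\Delta^3$, $L=(k+1)\sigma$ and $\rho=3\kappa^2L$. Then
$$(k+1)\rho+k\kappa\le\gamma.$$
Apply Proposition 5 to any point of $P$, and let $g_j,m_j$ be as in Lemma 6. We prove invariance under the group
$$\Gamma=\{Wv: v\in U,\ \pi v\in\mathbb Z^k\},$$
which contains $\Lambda=\Lambda_U$.

*Claim 1. Every $s\in\mathbb R^d$ is within $\ell_1$-distance $k\kappa$ of $\Gamma$.*

Since $m_je_j\in\Gamma$, we may assume $s=\sum\alpha_jm_je_j$ with $\alpha\in[0,1]^d$. Let $\beta$ be a vertex of
$$\Big\{\beta\in[0,1]^d:\ \sum\beta_j\pi g_j=\sum\alpha_j\pi g_j\Big\}.$$
Then $\sum(\alpha_j-\beta_j)m_je_j\in\Gamma$, and at most $k$ coordinates of $\beta$ are fractional. So $s$ is congruent modulo $\Gamma$ to a vector of norm at most $k\kappa$.

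*Claim 2. If $y\in\mathcal R\cap Q_{(k+1)\rho}$, $t\in\Gamma$ and $\|t\|_1\le3k\Delta$, then $y+t\in\mathcal R$.*

Consider the description of $P'$ in (F2). Call an inequality *moving* if the form $\ell=\eta\pi+\nu W$ does not vanish on $U$. We first find a point $\bar p\in S$ over $y$ at which every moving inequality has slack at least $\sigma$.

Let $K$ be the image under $\pi$ of the fiber of $S$ over $y$. By (ii), $K$ contains a nonempty polytope on which each of the finitely many $\eta$ not vanishing on $D$ has width greater than $L$. Choose $\bar p$ in the fiber so that $\pi\bar p$ is the centroid of this polytope. There are two kinds of moving inequalities.

- *The form $\eta$ does not vanish on $D$.* In dimension at most $k$, the maximum of a linear form on a polytope exceeds its value at the centroid by at least $1/(k+1)$ of its width. So the slack is at least $\sigma$.
- *The form $\eta$ vanishes on $D$.* Then $\ell$ vanishes on $U\cap\ker W$, so $\ell(g_j)\ne0$ for some $j$. By (i), $S$ has points over $y\pm\rho e_j$. There $\ell$ takes the values $\ell(\bar p)\pm\rho\,\ell(g_j)/m_j$. So the slack is at least $\rho/\kappa\ge\sigma$.

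Since $y\in\mathcal R$, (F4) gives $x'\in X$ with $Wx'=y$ and $\|x'-\bar p\|_\infty\le k\Delta$.

Next consider the affine space $\{v\in U:Wv=t\}$. It contains $\sum t_jg_j/m_j$, whose $\ell_\infty$-norm is at most $3k\Delta^2$. As $t\in\Gamma$, (F4) gives a point $v$ in this space with $\pi v\in\mathbb Z^k$ and $\|v\|_\infty\le4k\Delta^2$.

We check that $(\pi x'+\pi v,\ y+t)\in P'$. The inequalities that are not moving hold at $x'$ and are unaffected by $v$. For a moving inequality,
$$\ell(x'+v)-\ell(\bar p)\le k\Delta\,(k\Delta+4k\Delta^2)+3k\Delta^2\le\sigma.$$
So the point lies in $P'$. Its first $k$ coordinates are integers, and hence $y+t\in\mathcal R$.

*Conclusion.* Let $y,y'\in Q_\gamma$ with $y\in\mathcal R$ and $y'-y\in\Gamma$. Subdivide the segment $[y,y']$ into pieces of $\ell_1$-length at most $1$. Using Claim 1, move each interior subdivision point by at most $k\kappa$ into $y+\Gamma$.

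All the resulting points lie in $Q_{(k+1)\rho}$. Consecutive points differ by an element of $\Gamma$ of norm at most $2k\kappa+1\le3k\Delta$. By Claim 2, all of them lie in $\mathcal R$. ∎

**Remark.** The depth in (a) can be polynomial even when $\Delta$ is exponential. Suppose every row of $A$ and $W$ has at most two nonzero entries, all equal to $\pm1$. Then circuits have entries in $\{0,\pm1\}$, so $\kappa\le2$. By Lemma 6, every lattice in the proof contains $2\mathbb Z^d$. So at depth $O(k^2\log^3(2k))$, membership in $\mathcal R$ depends only on $y$ modulo $2$.

## 7. The Algorithms

### Fixed d: proof of Theorem 1

We may assume $P\ne\emptyset$. Let $\mathcal N$ be the set of nonzero $\nu\in\mathbb Z^d$ with $\|\nu\|_\infty\le\Delta$. Compute $h(\nu)=\max_{y\in Q}\nu y$ for all $\nu\in\mathcal N$ by linear programming. By (F2), the inequalities $\nu y\le h(\nu)$ define $Q$.

The hyperplanes $\nu y=\beta$ with $\nu\in\mathcal N$ and $\beta\in\mathbb Z$ divide $\mathbb R^d$ into relatively open *cells*. Each cell is an integer translate of a cell $C\subset[0,1)^d$. For fixed $d$, these cells $C$ can be listed in time polynomial in $\Delta$, each with a rational point $y_C\in C$.

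Since $b$ is integral, (F2) shows that for $z\in\mathbb Z^k$ the polyhedron $\{y:(z,y)\in P'\}$ is bounded by hyperplanes of this family. Therefore:

$(*)$ *If $\mathcal R$ meets a cell, it contains the closure of that cell.*

Put
$$\Delta'=(d\Delta)^d\Delta,\qquad\gamma'=3(k+1)\operatorname{flt}(k)\Delta'^2,\qquad\tau=(d\Delta)^{d+1}\gamma',$$
where any explicit integer polynomial bound may stand in for $\operatorname{flt}(k)$.

**Algorithm.**

- Enumerate all choices of:
  - a cell $C\subset[0,1)^d$;
  - a matrix $N$ with $r$ linearly independent rows from $\mathcal N$, where $0\le r\le d$;
  - a vector $s\in Ny_C+\mathbb Z^r$ with $0\le h(\nu)-s_\nu\le\tau$ for each row $\nu$ of $N$;
  - an integer $\delta$ with $1\le\delta\le\Delta'$, and a point $y_0\in y_C+\{0,\dots,\delta-1\}^d$.
- For each choice, form the polytope
$$G=\{u\in Q: Nu=s,\ \ \nu u\le h(\nu)-\tau\ \text{ for all }\nu\in\mathcal N\text{ outside the row space of }N\}.$$
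- Minimize $f$ over the *piece* $\big(G\cap(y_0+\delta\mathbb Z^d)\big)+(\overline C-y_C)$, and pass the minimizer to the fiber oracle.
- Return the best feasible point found. If there is none, report infeasibility.

The number of choices is polynomial in $k$ and $\Delta$. For correctness, it suffices to show that every $y^*\in\mathcal R$ lies in a piece that is contained in $\mathcal R$. The minimizer of such a piece is accepted by the fiber oracle and has value at most $f(y^*)$.

Let $C+u_0$, with $u_0\in\mathbb Z^d$, be the cell of $y^*$, and put $y=y_C+u_0$. By $(*)$, $y\in\mathcal R$. Let the rows of $N$ be a maximal independent subset of
$$\{\nu\in\mathcal N:h(\nu)-\nu y\le\tau\},$$
and let $s=Ny$. Then $y\in G$. We claim that
$$G\cap(y+\delta\mathbb Z^d)\subset\mathcal R\quad\text{for some }\delta\le\Delta'.\tag{2}$$

If $r=d$, then $G=\{y\}$ and (2) holds. Otherwise choose a set $F$ of $d-r$ coordinates that parametrize $\{u:Nu=s\}$. Consider
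$$\tilde P=\{x\in P:NWx=s\}$$
together with the map $W_F$ formed by the rows of $W$ indexed by $F$. By multilinearity, the subdeterminants of this system are at most $\Delta'$.

For $j\in F$, let $w_j\in\ker N$ be the vector whose restriction to $F$ is $e_j$. Cramer's rule gives $\|w_j\|_\infty\le(d\Delta)^d$. So $|\nu(\gamma'w_j)|\le\tau$ for all $\nu\in\mathcal N$, and this value is zero when $\nu$ is in the row space of $N$.

Hence $u\pm\gamma'w_j\in Q$ for all $u\in G$. This means that $u_F\in(W_F\tilde P)_{\gamma'}$.

Now apply Theorem 7(a) to $\tilde P$, $W_F$ and $y_F$. It gives a lattice of some determinant $\delta\le\Delta'$, and this lattice contains $\delta\mathbb Z^F$. So for each $u\in G\cap(y+\delta\mathbb Z^d)$ there is $x\in X\cap\tilde P$ with $W_Fx=u_F$. Since also $NWx=s=Nu$, we get $Wx=u$. This proves (2).

By (2) and $(*)$, the piece with $y_0\equiv y\pmod\delta$ lies in $\mathcal R$. It contains $y^*$. ∎

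### Variable d: proof of Theorem 2

Put $\sigma=3dn\Delta^3$, so that $\gamma=2dn\Delta\sigma$. Each step below is a linear program, a conformal decomposition or a Hermite normal form computation.

*Computing the lattice.* If $Q_\gamma=\emptyset$, output $\mathbb Z^d$. Otherwise find $p,p_1,\dots,p_d\in P$ with $W(p_j-p)=\gamma e_j$. The decomposition of $p_j-p$ contains a circuit $g_j$ such that $Wg_j$ is a positive multiple of $e_j$ and the coefficient of $g_j$ is at least $\gamma/(n\Delta)=2d\sigma$.

Let $J$ be the set of rows of $A$ that vanish on all the $g_j$. Put $U=\ker A_J$ and output $\Lambda=\Lambda_U$. By Lemma 6, $\delta=\det\Lambda\le\Delta$.

*Deep fibers have slack.* Let $P^\sigma$ consist of the points of $P$ with slack at least $\sigma$ in every row outside $J$.

The point $p+d\sigma g_j$ is the midpoint of a segment in $P$, so it has slack at least $d\sigma$ in every row with $ag_j\ne0$. The average $p^\circ$ of these $d$ points therefore lies in $P^\sigma$.

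For $q\in P$, decompose $p^\circ-q=\sum\lambda_ih_i$ into circuits and put
$$\hat q=q+\sum\min(\lambda_i,\sigma)h_i\in P.$$
Consider a row $a\notin J$.

- If $a(p^\circ-q)\ge0$, then $a\hat q\le ap^\circ$.
- Otherwise either $a\hat q=ap^\circ$, or some $i$ has $\lambda_i>\sigma$ and $ah_i\le-1$. In the latter case $a\hat q\le aq-\sigma$.

Thus $\hat q\in P^\sigma$, and $\|W(\hat q-q)\|_1\le dn\Delta\sigma\le\gamma$. It follows that $Q\subset WP^\sigma+\gamma B$.

For $y\in Q_\gamma$ we obtain $y+\gamma B\subset WP^\sigma+\gamma B$. Since $WP^\sigma$ is closed and convex, separation gives $y\in WP^\sigma$.

*Finding a preimage.* Given $x$ and $y$, find $q\in P^\sigma$ over $y$. Decompose $q-x=\sum\lambda_ih_i$ and put
$$\tilde x=x+\sum\delta\lfloor\lambda_i/\delta\rfloor h_i\in X.$$
Then $\|M(q-\tilde x)\|_\infty\le n\Delta^2$. Since $\delta\mathbb Z^d\subset\Lambda$, the error $t=y-W\tilde x$ lies in $\Lambda$. It satisfies $\|t\|_1\le dn\Delta^2$.

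Solve $Wv=t$ with $v\in U\cap\mathbb Z^n$, and decompose $v$ by (F1). The circuits outside $\ker W$ have total coefficient at most $\|t\|_1$. Replace the coefficients of the other circuits by their fractional parts. The new $v$ still lies in $U\cap\mathbb Z^n$ and solves $Wv=t$, and
$$\|Mv\|_\infty\le\Delta(dn\Delta^2+n)\le2dn\Delta^3.$$

Let $x'=\tilde x+v$. On the rows in $J$ it agrees with $\tilde x$. On every other row of $A$ it differs from $q$ by at most $\sigma$. So $x'\in X$ and $Wx'=y$.

*Answering queries.* Call the fiber oracle only on the first query in each class of $\mathbb Z^d/\Lambda$. If it returns a point, later queries in that class are solved from this point. If it returns none, then no point of the class in $Q_\gamma$ belongs to $\mathcal R$. ∎

**Remark.** Unless P = NP, these calls cannot be replaced by a polynomial-time computation. This holds even for totally unimodular $A$, unary $W$ and $d=1$, by the standard densest subgraph encoding (see [3]).

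Given a graph $(V,E)$, take binary variables with $x_e\le x_v$ for $v\in e$. Give them the weight $\sum_v x_v+(|V|+1)\sum_e x_e$. For $s\le|V|$, the value $s+(|V|+1)\binom s2$ is attained exactly when the graph has a clique of size $s$. Now add a free integer variable whose weight exceeds this value and all attainable ones. The equivalence persists, and every point is deep because $Q=\mathbb R$.

## 8. Future Work

- The optimal depth in Theorem 7(a) is not determined. It lies between $\Omega(\Delta^2+k\Delta)$ and $O(k^2\log^3(2k)\,\Delta^2)$. Is the lower bound the truth?
- Does a single lattice already suffice at depth $\mathrm{poly}(k)\,\Delta^2$?
- Can $n$ and $d$ be replaced by $k$ in Theorem 2? The proof of Theorem 7(b) does not give a polynomial-time procedure.
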